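# The number of Fourier samples needed to stably recover a vector with small support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf x\in\mathbb C^N$, $N=2^J$, vanish outside an unknown interval of length $m\ge2$, and let its Fourier values be perturbed by noise of modulus at most $\delta$. We ask how many of these values, at positions fixed in advance, are needed to recover $\mathbf x$ with error $\mathcal O(\delta)$. The answer is $\Theta(m+m\log N/\log^2m)$. We give an explicit sampling set of this size and a deterministic algorithm using $\mathcal O(m\log m+m\log N/\log^2m)$ operations. We also determine how the number of samples depends on the admissible noise amplification. If $m\to\infty$ and $\ln N/\ln^2m\to\infty$, the minimal number is $(8+o(1))\,m\ln N/\ln^2m$.

**Key words.** discrete Fourier transform, sparse FFT, small support, sample complexity, Remez inequality

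**AMS Subject classifications.** 65T50, 42A05, 94A20

## 1 Introduction

Plonka and Wannenwetsch [10] showed that a vector of length $N$ with a support interval of length $m$ can be computed from fewer than $4m$ exact Fourier values. For noisy data, their algorithm locates the interval one binary digit at a time, and for each digit it looks for a Fourier value of large modulus. The positions of the samples therefore depend on the data. In this paper we ask how many samples are needed if all positions have to be chosen before the measurement. Reading $\mathcal O(m)$ candidate values for every digit gives about $m\log(N/m)$ samples. We will see that a factor $\log^2m$ can be saved in the cost of locating the interval, and no more.

**Related work.** The algorithm for noisy data in [10] needs $\mathcal O(m\log N)$ operations. Its stability is supported by experiments, without an error bound. For non-negative vectors, the method in [11] uses $\mathcal O(m\log(N/m))$ samples and does not need to know $m$. Bittens [1] recovers a periodic function with one block of $m$ frequencies from $\mathcal O(m\log^2(N/m)/\log\log(N/m))$ samples. Deterministic algorithms for several blocks, with error bounds and further logarithmic factors, are given in [2]. Randomized methods for locating one or several bands from continuous data can be found in [5, 3].

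The closest lower bound is due to Cevher, Kapralov, Scarlett and Zandieh [4]. For one block, they show that nonadaptive recovery with an $\ell^2/\ell^2$ guarantee needs $\Omega(m\log(N/m))$ samples, and that adaptivity helps. In their model the noise may be concentrated on a small part of the samples. Their bound does not apply to the uniformly bounded noise of [10], which is the model studied here.

We use several known ideas. The periodization step comes from [10], location by Chinese remaindering from [8, 1], and digitwise refinement of a phase is standard, see e.g. [7]. As in [4], the lower bound uses signals concentrated on few sampling positions, in our case Dolph's window [6]. The proof of Theorem 4.3 combines local polynomial approximation with Bernstein's inequality, in the spirit of [9].

**Notations.** Let $N=2^J$ and $e(t):=\exp(-2\pi\mathrm it)$. The Fourier transform $\widehat{\mathbf x}=\mathbf F_N\mathbf x$ has the components $\widehat x_k=\sum_rx_re(rk/N)$, with indices taken modulo $N$. Let $X_m$ be the set of vectors that vanish outside some cyclic interval of length $m$. We write $\langle t\rangle$ for the distance from $t$ to $\mathbb Z$, so that
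$$4\langle t\rangle\le|e(t)-1|\le2\pi\langle t\rangle .$$
Norms of trigonometric polynomials $\sum_rp_re(r\xi)$ are taken on $[0,1]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

A set $\Omega\subset\mathbb Z_N$ is called *$A$-stable* if there is a map $R:\mathbb C^\Omega\to\mathbb C^N$ such that, for all $\mathbf x\in X_m$ and $\delta\ge0$,
$$|\widehat y_k-\widehat x_k|\le\delta\quad(k\in\Omega)\qquad\Longrightarrow\qquad\|\mathbf x-R(\widehat{\mathbf y})\|_2\le A\delta. \tag{1.1}$$
The inverse FFT shows that $\mathbb Z_N$ is $1$-stable. Let $M(N,m,A)$ be the smallest size of an $A$-stable set. Throughout,
$$\ell:=\ln(A\sqrt m).$$

**Our contribution.** For all $1\le m\le N$ and $A\ge2^{16}$ we prove
$$M(N,m,A)\asymp m+\frac{\ln N}{\ln A}+\frac{m\ln N}{\ln^2(A\sqrt m)}. \tag{1.2}$$
In particular, for fixed $A$ and $m\ge2$, $\mathcal O(m)$ fixed samples suffice if and only if $\log N=\mathcal O(\log^2m)$.

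The upper bound is attained by an explicit set and a deterministic algorithm that does not need to know $\delta$. For fixed $A$, it takes $\mathcal O(m\log m+m\log N/\log^2m)$ operations. This is $\mathcal O(m\log m)$, as for exact data, whenever $\log N=\mathcal O(\log^3m)$.

We also find the leading constant. For fixed $A\ge2^{16}$,
$$M(N,m,A)=(8+o(1))\,\frac{m\ln N}{\ln^2m}\qquad\text{as } m\to\infty,\quad \frac{\ln N}{\ln^2m}\to\infty. \tag{1.3}$$
The set attaining (1.3) is partly random, and we have no fast algorithm for it. The other numerical constants are not optimized, and we make no claim about practical runtimes.

The square of the logarithm has a simple explanation. The Fourier transform of a vector of norm $A\delta$ can hide in a single peak of height about $A\sqrt m\,\delta$. But such a peak exceeds the noise on an arc of length about $\ell/m$, and a typical sample on this arc reveals about $\ell$ digits of the position.

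**Organization of the paper.** Section 2 collects some elementary lemmas. Section 3 contains the lower bound. In Section 4 we construct the sampling set and the algorithm. Section 5 is devoted to the leading constant.

## 2 Preliminaries

We first express stability as a property of pairs of vectors.

**Lemma 2.1.** *Consider the inequality*
$$\|\mathbf x-\mathbf x'\|_2\le B\max_{k\in\Omega}|\widehat x_k-\widehat x'_k|\qquad(\mathbf x,\mathbf x'\in X_m). \tag{2.1}$$
*If $\Omega$ is $A$-stable, then (2.1) holds with $B=A$. If (2.1) holds with $B=A/2$, then $\Omega$ is $A$-stable.*

**Proof:** For the first assertion, apply (1.1) to both vectors with $\widehat{\mathbf y}=(\widehat{\mathbf x}+\widehat{\mathbf x}')/2$. For the second, let $R(\widehat{\mathbf y})$ be a vector $\mathbf x'\in X_m$ that minimizes $\max_{k\in\Omega}|\widehat y_k-\widehat x'_k|$. It exists since $X_m$ is a finite union of subspaces, and $|\widehat x_k-\widehat x'_k|\le2\delta$ on $\Omega$. ∎

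Next, let $N=GT$. By [10, Lemma 2.1], the periodization $\mathbf x^{\rm per}:=(\sum_{i=0}^{T-1}x_{r+Gi})_{r=0}^{G-1}$ has the Fourier transform $(\widehat x_{Tj})_{j=0}^{G-1}$. Hence Parseval's identity gives
$$\big\|\mathbf F_G^{-1}(\widehat y_{Tj})_{j=0}^{G-1}-\mathbf x^{\rm per}\big\|_2\le\max_j|\widehat y_{Tj}-\widehat x_{Tj}|. \tag{2.2}$$
To interpolate between these samples we use the de la Vallée Poussin kernel. Let $\Phi_n(\xi):=\sin^2(\pi n\xi)/(n\sin^2\pi\xi)$ be the Fejér kernel, and put
$$v_j(\xi):=G^{-1}(2\Phi_{G/2}-\Phi_{G/4})(\xi-j/G).$$

**Lemma 2.2.** *Let $G\ge8m$ be a power of two. Every trigonometric polynomial $P$ of degree less than $2m$ satisfies $P=\sum_{j=0}^{G-1}P(j/G)v_j$. Moreover, for all $\xi$ and $\rho\ge1$,*
$$\sum_j|v_j(\xi)|\le3,\qquad\sum_{j:\ G\langle\xi-j/G\rangle>\rho}|v_j(\xi)|\le\frac8\rho .$$

**Proof:** The Fourier coefficients of $2\Phi_{G/2}-\Phi_{G/4}$ equal $1$ for $|r|\le G/4$ and $0$ for $|r|\ge G/2$, which gives the identity. The first bound follows from $\Phi_n\ge0$ and $\sum_j\Phi_n(\xi-j/G)=G$ for $n\le G$. The second follows from $|v_j(\xi)|\le2(G\langle\xi-j/G\rangle)^{-2}$. ∎

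The remaining lemmas concern numbers modulo $1$.

**Lemma 2.3.** *Let $\eta\ge\langle\varphi\rangle>0$. Among any $h$ consecutive integers $a$, the proportion with $\langle a\varphi\rangle\le\eta$ is at most $3\eta\big(1+2/(h\langle\varphi\rangle)\big)$.*

**Proof:** We may assume $\varphi=\langle\varphi\rangle$ and $\eta\le1/3$. At most $h\varphi+2$ integers lie within distance $\eta$ of one of the numbers $a\varphi$. Each of them accounts for at most $2\eta/\varphi+1\le3\eta/\varphi$ values of $a$. ∎

**Lemma 2.4.** *Let $D\ge2$ and $K\ge1$ be integers. From numbers $\varphi_t$ with $\langle\varphi_t-D^t\theta\rangle<1/(4D)$, $t=0,\dots,K-1$, one can compute in $\mathcal O(K)$ operations a number $\psi$ with $\langle\psi-\theta\rangle<1/(4D^K)$. If all $\varphi_t$ vanish, then $\psi=0$.*

**Proof:** Start with $\psi=\varphi_0$. Suppose that $\theta\equiv\psi+\eta\pmod1$ with $|\eta|<1/(4D^t)$. Then $\varphi_t-D^t\psi\equiv D^t\eta+\eta'\pmod 1$ with $|\eta'|<1/(4D)$. The right-hand side has modulus less than $1/2$, so it is known. Adding its $D^{-t}$-fold to $\psi$ reduces the error below $1/(4D^{t+1})$. ∎

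**Lemma 2.5.** *Let $q\bar q\equiv1\pmod T$ and $\nu\in\mathbb Z$. If $|\psi_*-\nu/T|<1/4$ and $\langle\psi-\nu\bar q/T\rangle<1/(4q)$, then*
$$\nu\equiv-T\operatorname{round}(q\psi-\psi_*)\pmod q .$$

**Proof:** Write $\nu\bar qq=\nu+zT$ with $z\in\mathbb Z$. Then $\nu\equiv-zT\pmod q$ and $q(\nu\bar q/T)-\nu/T=z$. Hence $q\psi-\psi_*$ differs by less than $1/2$ from an integer congruent to $z$ modulo $q$. ∎

## 3 A lower bound for the number of samples

A stable set has to distinguish all disjoint shifts of a vector of large norm. Dirichlet's box principle turns this into the following condition.

**Lemma 3.1.** *Let $\Omega$ be $A$-stable, and let $P(\xi)=\sum_{r=0}^{n-1}p_re(r\xi)$ with $n\le m$ and $\|P\|_2>\sqrt2A$. Then*
$$\sum_{k\in\Omega,\ |P(k/N)|>1}\ln\big(5|P(k/N)|\big)\ge\ln\lfloor N/n\rfloor .$$

**Proof:** For $t=0,n,\dots,(\lfloor N/n\rfloor-1)n$, let $\mathbf x^{(t)}\in X_m$ have the entries $p_r$ at the positions $t+r$. These vectors have disjoint supports, and $\widehat x^{(t)}_k=e(tk/N)P(k/N)$.

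For each $k$ in the sum, divide $\mathbb R/\mathbb Z$ into $n_k:=\lceil\pi|P(k/N)|\rceil\le5|P(k/N)|$ equal arcs. Suppose that $\prod n_k<\lfloor N/n\rfloor$. Then there are $t\ne t'$ such that $tk/N$ and $t'k/N$ lie in the same arc for all these $k$. It follows that $|\widehat x^{(t)}_k-\widehat x^{(t')}_k|\le2$ for these $k$, and the same bound is trivial for the other $k\in\Omega$. Since $\|\mathbf x^{(t)}-\mathbf x^{(t')}\|_2=\sqrt2\|P\|_2>2A$, this contradicts Lemma 2.1. ∎

**Theorem 3.2.** *For $1\le m\le N$ and $A\ge1$,*
$$M(N,m,A)\ge\max\left\{m,\ \frac{\ln N}{\ln(10A)},\ \frac{2(m-1)\ln\lfloor N/m\rfloor}{\ln^2(9A\sqrt m)}\right\}.$$

**Proof:** Let $\Omega$ be $A$-stable. Sampling on $\Omega$ is injective on an $m$-dimensional subspace, so $|\Omega|\ge m$. The second bound is Lemma 3.1 with $n=1$ and $P=2A$.

For the third bound, let $d:=m-1\ge1$ and $\gamma:=\ln(3A\sqrt m)$. With the Chebyshev polynomial $C_d$ of degree $d$, put
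$$P_0(\xi):=e(d\xi/2)\,C_d\big(\cosh(\gamma/d)\cos\pi\xi\big).$$
Since $C_d$ has the parity of $d$, this is a polynomial of degree $d$ in $e(\xi)$. From $P_0(0)=\cosh\gamma$ we get $\|P_0\|_2\ge m^{-1/2}\cosh\gamma>3A/2$.

Let $|\xi|\le1/2$ and $|P_0(\xi)|>1$. Then $\cosh(\gamma/d)\cos\pi\xi=\cosh u$ for some $0<u\le\gamma/d$, and $|P_0(\xi)|=\cosh(du)$. Further,
$$\frac{\pi^2\xi^2}2\le-\ln\cos\pi\xi=\int_u^{\gamma/d}\tanh t\,dt\le\frac12\Big(\frac{\gamma^2}{d^2}-u^2\Big).$$
Thus $|\xi|\le\gamma/(\pi d)$ and $\ln|P_0(\xi)|\le du\le\sqrt{\gamma^2-\pi^2d^2\xi^2}$. Integrating over one period, we obtain
$$\int_{|P_0|>1}\ln(5|P_0|)\,d\xi\le\frac{\gamma^2}{2d}+\frac{2\gamma\ln5}{\pi d}\le\frac{(\gamma+\ln3)^2}{2d}.$$
Now apply Lemma 3.1 with $n=m$ to $P_0(\cdot-\xi_0)$ and integrate over $\xi_0\in[0,1]$. This gives $|\Omega|(\gamma+\ln3)^2/(2d)\ge\ln\lfloor N/m\rfloor$. ∎

For $A\ge2$, this implies the lower bound in (1.2). Indeed, $\ln\lfloor N/m\rfloor\ge\ln N-\ln(2m)$ and $m\ln(2m)/\ell^2\lesssim m$. For $m=1$, the third term of (1.2) is dominated by the second.

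## 4 Reconstruction of $\mathbf x$ from a fixed set of noisy Fourier data

Let $G$ be the smallest power of two with $G\ge2^{12}m$. If $G\ge N$, we use all samples and the inverse FFT. So assume that $T:=N/G\ge2$.

The sampling set depends on three parameters. These are powers of two $h\le m^{1/8}$ and $\Lambda\ge8$, and an integer $K$ such that
$$D^K\ge4G^2,\qquad\text{where } D:=h\Lambda/4 .$$
We divide the circle into the arcs $[j/G,(j+1)/G)$, $j=0,\dots,G-1$. With $\Gamma:=G/h^3\ge2^{12}m^{5/8}$, the arcs are arranged in the interleaved *groups*
$$I_g:=\{j:\ j\equiv g\ (\mathrm{mod}\ \Gamma)\},\qquad g=0,\dots,\Gamma-1 .$$
Label the $h^3$ arcs of each group bijectively by the triples $(a_1,a_2,a_3)\in\{1,\dots,h\}^3$, and put $S_j:=\{1,a_1,a_2,a_3\}$ for the arc with this label.

Let $q_g$ be the largest power of the $(g+1)$-th odd prime that does not exceed $D^K$. This prime is at most $(\Gamma+1)^2\le D^K$. Hence the $q_g$ are odd and pairwise coprime, with
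$$D^{K/2}\le q_g\le D^K .$$
Let $\bar q_g$ be the inverse of $q_g$ modulo $T$, and let $U_g:=\{D^t,\ \bar q_gD^t:\ t=0,\dots,K-1\}$. The set $\Omega(h,\Lambda,K)$ consists of the indices $Tj$, $j=0,\dots,G-1$, and of all indices
$$k(j,a,u):=Tj+(au\bmod T),\qquad j\in I_g,\ a\in S_j,\ u\in U_g,\quad g=0,\dots,\Gamma-1 .$$
It has at most $(8K+1)G$ elements. For $k=k(j,a,u)$, the point $k/N$ lies in the $j$-th arc, and
$$\nu k/T\equiv a\cdot\nu u/T\pmod1\qquad(\nu\in\mathbb Z). \tag{4.1}$$

Now let $\mathbf x\in X_m$ and $|\widehat y_k-\widehat x_k|\le\delta$ on $\Omega=\Omega(h,\Lambda,K)$. The reconstruction rests on three steps:

(1) the determination of $\mathbf x$ up to a shift by a multiple of $G$,

(2) the determination of this shift modulo $q_g$ from any group that carries enough energy, and

(3) the proof that there are many such groups.

**(1) Determination of $\mathbf x$ up to a shift.**

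Put
$$\mathbf y:=\mathbf F_G^{-1}(\widehat y_{Tj})_{j=0}^{G-1},\qquad\sigma:=\|\mathbf y\|_2,\qquad\tau:=\frac{\sigma}{256\Lambda^2}.$$
In steps (1)–(3) we assume that
$$\sigma>0\qquad\text{and}\qquad\delta\le\tau. \tag{4.2}$$
By (2.2), we then have $255\Lambda^2\tau\le\|\mathbf x\|_2\le257\Lambda^2\tau$.

Let $c$ be the first index of a cyclic window of length $m$ on which $\mathbf y$ has maximal energy. On the support interval of $\mathbf x^{\rm per}$, the vector $\mathbf y$ has norm at least $\|\mathbf x\|_2-\delta>\delta$. On any window disjoint from this interval, it has norm at most $\delta$. So the chosen window meets the support interval. Consequently there is an integer $\nu$, unique modulo $T$, such that $\mathbf x$ is supported in $\{c+G\nu+r:\ |r|<2m\}$. With
$$P(\xi):=\sum_{|r|<2m}x_{c+G\nu+r}\,e(r\xi),\qquad b_k:=e(-ck/N)\,\widehat y_k,$$
we have $|b_k-e(\nu k/T)P(k/N)|\le\delta$ for $k\in\Omega$. In particular, $|b_{Tj}-P(j/G)|\le\delta$.

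We can therefore approximate $P$ without knowing $\nu$. Let $\rho:=2^{12}\Lambda^2\sqrt m$ and
$$\Pi(\xi):=\sum_{j:\ G\langle\xi-j/G\rangle\le\rho}b_{Tj}\,v_j(\xi). \tag{4.3}$$
Lemma 2.2 and $\|P\|_\infty\le\sqrt m\|\mathbf x\|_2$ yield $|\Pi-P|\le3\delta+8\|P\|_\infty/\rho\le4\tau$. Hence
$$|b_k-e(\nu k/T)\,\Pi(k/N)|\le5\tau\qquad(k\in\Omega). \tag{4.4}$$

**(2) Determination of the shift from strong groups.**

The energy of a group may be spread over all its arcs or concentrated on a few. The labeling by triples covers both cases at once.

**Lemma 4.1.** *Let $w_j\ge0$, $j\in I_g$, have quadratic mean at least $16\Lambda$. If $w_j\langle a\varphi\rangle\le1$ for all $j\in I_g$ and $a\in S_j$, then $\langle\varphi\rangle<1/(4D)$.*

**Proof:** Suppose that $\langle\varphi\rangle\ge1/(4D)=1/(h\Lambda)$. Put $Z_j:=\max_{a\in S_j}\langle a\varphi\rangle\ge\langle\varphi\rangle$. The proportion of $j\in I_g$ with $Z_j\le\eta$ is zero for $\eta<\langle\varphi\rangle$. For larger $\eta$, it is at most $(9\Lambda\eta)^3$, by Lemma 2.3 applied to $a_1,a_2,a_3$. Therefore
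$$\frac1{h^3}\sum_{j\in I_g}w_j^2\le\frac1{h^3}\sum_{j\in I_g}Z_j^{-2}\le\int_0^\infty\frac2{\eta^3}\min\{1,(9\Lambda\eta)^3\}\,d\eta=243\Lambda^2<(16\Lambda)^2,$$
a contradiction. ∎

For $j\in I_g$ define
$$w_j:=\frac1{5\tau}\min\big\{|\widehat y_{k(j,a,u)}|:\ a\in S_j,\ u\in U_g\big\}. \tag{4.5}$$
We call the group $I_g$ *strong* if these numbers have quadratic mean at least $16\Lambda$. For $u\in U_g$, consider the following system for an unknown $\varphi\in\mathbb R/\mathbb Z$:
$$|b_k-e(a\varphi)\,\Pi(k/N)|\le5\tau\qquad\text{for all } k=k(j,a,u),\ j\in I_g,\ a\in S_j. \tag{4.6}$$

**Theorem 4.2.** *Assume (4.2). If $I_g$ is strong and $u\in U_g$, then (4.6) is solvable, and every solution satisfies $\langle\varphi-\nu u/T\rangle<1/(4D)$. If $D^{Ks/2}\ge T$, then such solutions for $s$ strong groups determine $\nu$ modulo $T$.*

**Proof:** By (4.1) and (4.4), $\nu u/T$ is a solution. Let $\varphi$ be any solution and $\varphi':=\varphi-\nu u/T$. Then $4\langle a\varphi'\rangle|\Pi(k/N)|\le10\tau$. Since $|\widehat y_k|\le|\Pi(k/N)|+5\tau$ and $\langle a\varphi'\rangle\le1/2$, we get $\langle a\varphi'\rangle|\widehat y_k|\le5\tau$. Thus Lemma 4.1 applies to $\varphi'$.

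By Lemma 2.4, one strong group provides an approximation $\psi_*$ of $\nu/T$ modulo $1$, and each strong group provides an approximation $\psi_g$ of $\nu\bar q_g/T$ modulo $1$. All errors are less than $1/(4D^K)\le1/(4q_g)$. Fix the representative $\nu$ with $|\nu/T-\psi_*|<1/4$. Lemma 2.5 gives
$$\nu\equiv-T\operatorname{round}(q_g\psi_g-\psi_*)\pmod{q_g}. \tag{4.7}$$
The product of $s$ of the moduli is at least $T$, and $\nu$ lies in a known interval of length $T/2$. The Chinese remainder theorem now determines $\nu$. ∎

**(3) The number of strong groups.**

We need a discrete Remez-type inequality. The factor $1/\Gamma$ in it is what gives about $\log m$ strong groups even at a constant signal-to-noise ratio.

**Theorem 4.3.** *Let $P$ be a trigonometric polynomial of degree less than $2m$, and let $\xi_j$ be any point of the $j$-th arc, $j=0,\dots,G-1$. Then*
$$\|P\|_2^2\le\frac3G\sum_j|P(\xi_j)|^2. \tag{4.8}$$
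*Further, let $1\le s\le\Gamma/4$ be an integer. If the quadratic mean of $|P(\xi_j)|$, $j\in I_g$, is at most $\Theta$ for all but at most $s$ groups, then*
$$\|P\|_2^2\le\Big(4+\frac{2\cdot2^{12s}}\Gamma\Big)\Theta^2 .$$

**Proof:** Put $f(t):=P(t/G)$ and $t_j:=G\xi_j\in[j,j+1]$, extended by $t_{j+G}=t_j+G$. With $\beta:=4\pi m/G\le\pi/1024$, Parseval's identity gives
$$\frac1G\int_0^G|f^{(n)}|^2\le\beta^{2n}\|P\|_2^2\qquad(n\ge0).$$
Every smooth function $F$ satisfies
$$|F(t)|^2\le2|F(t')|^2+2\int_j^{j+1}|F'|^2\qquad(t,t'\in[j,j+1]). \tag{4.9}$$
Take $F=f$ and $t'=t_j$, integrate over $t$, and sum over all $j$. This proves (4.8).

For the second assertion, call $j$ *bad* if it belongs to one of the exceptional groups, and *good* otherwise. Summing over the good $j$ only, we find in the same way
$$\frac1G\sum_{j\text{ good}}\int_j^{j+1}|f|^2\le2\Theta^2+2\beta^2\|P\|_2^2. \tag{4.10}$$

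Let $j$ be bad. The indices $j+2,j+4,\dots,j+4s$ belong to different groups, so we can choose good indices $j_1<\dots<j_s$ among them. We interpolate $f$ at the nodes $t_{j_1},\dots,t_{j_s}$ by an algebraic polynomial of degree less than $s$. The nodes lie in $W_j:=[j,j+4s+1]$, which has length at most $5s$, and $|t_{j_i}-t_{j_{i'}}|\ge|i-i'|$. On $W_j$, the moduli of the Lagrange polynomials therefore sum to at most
$$\sum_{i=1}^s\frac{(5s)^{s-1}}{(i-1)!\,(s-i)!}=\frac{(10s)^{s-1}}{(s-1)!}\le\frac{28^s}{10}.$$
The interpolation error is at most $\frac{(5s)^s}{s!}\max_{W_j}|f^{(s)}|\le14^s\max_{W_j}|f^{(s)}|$. By the Hermite–Genocchi formula, this bound also holds for complex $f$. Hence
$$\int_j^{j+1}|f|^2\le\frac{784^s}{50}\sum_{\substack{1\le i\le2s\\ j+2i\text{ good}}}|f(t_{j+2i})|^2+2\cdot196^s\max_{W_j}|f^{(s)}|^2 .$$

We sum this over the bad $j$ and divide by $G$. For fixed $i$, the index $j+2i$ runs through one group as $j$ runs through an exceptional group. So the first terms contribute at most
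$$\frac{784^s}{50}\cdot s\cdot2s\cdot\frac{\Theta^2}\Gamma\le\frac{2^{12s}\Theta^2}\Gamma .$$
For the second terms, we apply (4.9) to $F=f^{(s)}$ and integrate over $t'$. This gives $G^{-1}\sum_{i=0}^{G-1}\max_{[i,i+1]}|f^{(s)}|^2\le4\beta^{2s}\|P\|_2^2$. Each interval $[i,i+1]$ lies in at most $5s$ of the $W_j$. Since $14\beta<1/20$, the second terms contribute at most
$$40s(14\beta)^{2s}\|P\|_2^2\le\tfrac1{10}\|P\|_2^2 .$$
Adding (4.10) and using $2\beta^2+1/10\le1/2$, we obtain the assertion. ∎

For a given $A\ge2^{16}$, we now fix the parameters. Let $\Lambda$ be the largest power of two with $2^{10}\Lambda^2\le A$. Let $h:=1$ if $A\ge m$, and otherwise let $h$ be the largest power of two with $h\le m^{1/8}$. Finally, put
$$s:=\min\Big\{\Big\lfloor\frac{\log_2(\Gamma\Lambda^2)}{12}\Big\rfloor,\ \frac\Gamma4\Big\},\qquad K:=\Big\lceil\frac{\max\{(2/s)\ln T,\ \ln(4G^2)\}}{\ln D}\Big\rceil. \tag{4.11}$$
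Then $s\ge1$, $D^K\ge4G^2$ and $D^{Ks/2}\ge T$. The complete method reads as follows.

**Algorithm 4.4** (Sparse FFT for vectors with small support from a fixed sampling set)

**Input:** $N$, $m$, $A\ge2^{16}$, and the values $\widehat y_k$ for $k\in\Omega(h,\Lambda,K)$.

1. Compute $\mathbf y$ by an inverse FFT of length $G$. Determine $\sigma$, $\tau$ and $c$.
2. Compute the numbers $w_j$ in (4.5), and select $s$ strong groups.
3. For each selected group $I_g$ and each $u\in U_g$, evaluate $\Pi$ at the points occurring in (4.6), and find a solution of (4.6).
4. Compute $\psi_*$ and the $\psi_g$ by Lemma 2.4. Find the integer $\nu$ with $|\nu/T-\psi_*|<1/4$ that satisfies (4.7) for all selected groups.
5. Set $x'_{c+G\nu+r}:=y_{(c+r)\bmod G}$ for $|r|<2m$, and set all other entries to zero.

If $\sigma=0$, or if one of the steps cannot be carried out, set $\mathbf x':=\mathbf 0$.

**Output:** $\mathbf x'$.

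**Theorem 4.5.** *Let $A\ge2^{16}$. Algorithm 4.4 uses*
$$\mathcal O\Big(m+\frac{\ln N}{\ell}+\frac{m\ln N}{\ell^2}\Big)$$
*samples, with an absolute implied constant. For every $\mathbf x\in X_m$ and all noise of modulus at most $\delta$, it returns $\mathbf x'$ with $\|\mathbf x-\mathbf x'\|_2\le A\delta$. If $\|\mathbf x\|_2\ge A\delta$, then even $\|\mathbf x-\mathbf x'\|_2\le\delta$.*

**Proof:** Assume (4.2) first. Choose $\xi_j:=k/N$, where $k$ attains the minimum in (4.5). On a group that is not strong, the quadratic mean of $|P(\xi_j)|$ is at most $80\Lambda\tau+\delta\le81\Lambda\tau$. If there were at most $s$ strong groups, Theorem 4.3 and $2^{12s}\le\Gamma\Lambda^2$ would give
$$\|\mathbf x\|_2=\|P\|_2\le\sqrt{4+2\Lambda^2}\cdot81\Lambda\tau\le162\Lambda^2\tau .$$
This contradicts $\|\mathbf x\|_2\ge255\Lambda^2\tau$. So step 2 succeeds, and by Theorem 4.2 the algorithm finds the correct $\nu$. Then (2.2) yields $\|\mathbf x-\mathbf x'\|_2\le\delta$.

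If $\sigma=0$, then $\|\mathbf x\|_2\le\delta$ and $\mathbf x'=\mathbf 0$. If $\delta>\tau$, we use that always $\|\mathbf x'\|_2\le\sigma$ and obtain
$$\|\mathbf x-\mathbf x'\|_2\le2\sigma+\delta\le(512\Lambda^2+1)\delta\le A\delta .$$
This last case is excluded if $\|\mathbf x\|_2\ge A\delta$, since then $\sigma\ge(A-1)\delta\ge256\Lambda^2\delta$.

It remains to count the samples. If $A\ge m$, then $\Gamma=G$ and $D\ge\max\{2,\sqrt A/256\}$. If $A<m$, then $\Gamma\ge2^{12}m^{5/8}$ and $D>m^{1/8}$. In both cases $\ln D\gtrsim\ell$ and $s\gtrsim\min\{\ell,m\}$. Hence
$$K\lesssim1+\frac{\ln N}{\ell\min\{\ell,m\}},$$
and the bound follows from $|\Omega|\le(8K+1)G$. ∎

Theorems 3.2 and 4.5 together prove (1.2).

We now count the arithmetical operations for fixed $A$ and $m\ge2$, with unit cost for elementary functions and integer operations. In this case $s=\mathcal O(\log m)$, $\rho=\mathcal O(\sqrt m)$ and $\Gamma=\mathcal O(m^{5/8})$.

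Step 1 costs $\mathcal O(m\log m)$, and step 2 costs $\mathcal O(Km)$. In step 3, the sum (4.3) is needed at no more than $8Ksh^3$ points, which costs $\mathcal O(Km^{7/8}\log m)$. Each of the at most $2Ks$ systems (4.6) consists of at most $4h^3$ conditions, and each condition defines a union of at most $h$ closed arcs. A common point is found by sorting the endpoints, in $\mathcal O(\sqrt m\log m)$ operations. Step 4 costs $\mathcal O(sK\log D)$ with Euclid's algorithm, and step 5 costs $\mathcal O(m)$. The numbers $q_g$, $\bar q_g$ and the set $\Omega$ can be generated in $\mathcal O(Km)$ operations by a sieve and Euclid's algorithm. The total is
$$\mathcal O(m\log m+Km)=\mathcal O\Big(m\log m+\frac{m\log N}{\log^2m}\Big).$$

**Remark 4.6.** The third term in (1.2) disappears if a second round of samples may depend on the first. Following [10], choose $j$ such that $|\widehat y_{Tj}|$ is maximal. Then $|\widehat y_{Tj}|\ge\sigma$, and $\|P\|_\infty\le3(|\widehat y_{Tj}|+\delta)$ by Lemma 2.2. Under (4.2), Bernstein's inequality gives $|P|\ge\sigma/2$ on the whole $j$-th arc. By the estimate (4.4), the sample at $Tj+(\Lambda^t\bmod T)$ determines $\nu\Lambda^t/T$ modulo $1$ with error less than $1/(4\Lambda)$. Lemma 2.4 then gives $\nu$, and $\mathcal O(m+\ln N/\ln A)$ samples are used in total.

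## 5 The leading constant

We show that the third bound in Theorem 3.2 is asymptotically exact. The following inequality says that the window used there is asymptotically extremal.

**Lemma 5.1.** *Let $P(\xi)=\sum_{r=0}^{m-1}p_re(r\xi)$ and $|P(\xi_0)|=\|P\|_\infty=\exp\gamma$ with $\gamma>0$. Then, for $0<\varepsilon\le1$,*
$$\int_{|\xi-\xi_0|\le\gamma/(\varepsilon m)}\ln^+|P(\xi)|\,d\xi\ge(1-\varepsilon)\frac{\gamma^2}{2m}.$$

**Proof:** The function
$$f(z):=e\Big(-\frac{(m-1)z}{2\pi m}\Big)\,P\Big(\xi_0+\frac z{\pi m}\Big)$$
is a linear combination of exponentials $\exp(\mathrm i\lambda z)$ with $\lambda\in[-1,1]$. Thus $\exp(\mathrm iz)f(z)$ is bounded in the upper half-plane, and $\exp(-\mathrm iz)f(z)$ in the lower one. Poisson's inequality gives
$$\ln|f(z)|\le|\operatorname{Im}z|+\frac1\pi\int_{\mathbb R}\frac{|\operatorname{Im}z|}{|z-t|^2}\ln^+|f(t)|\,dt\qquad(z\notin\mathbb R).$$

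We average this over the disc $|z|<\gamma$ with the radial probability density $\big(2\pi\gamma\sqrt{\gamma^2-|z|^2}\big)^{-1}$. By subharmonicity, the average of the left-hand side is at least $\ln|f(0)|=\gamma$. The average of $|\operatorname{Im}z|$ is $\gamma/2$.

To average the Poisson kernel, write $z=t+r\exp(\mathrm i\phi)$ with $r\in\mathbb R$ and $0<\phi<\pi$. The integral of $(\gamma^2-|z|^2)^{-1/2}$ along any chord of the disc equals $\pi$. Hence the average is
$$\frac1{2\pi\gamma}\int_{0<\phi<\pi,\ |t|\sin\phi<\gamma}\sin\phi\,d\phi\le\frac1{\pi\gamma}\min\Big\{1,\frac{\gamma^2}{t^2}\Big\}.$$
Using $\ln^+|f(t)|\le\gamma$ for $|t|>\pi\gamma/\varepsilon$, we arrive at
$$\frac\gamma2\le\frac1{\pi\gamma}\int_{|t|\le\pi\gamma/\varepsilon}\ln^+|f(t)|\,dt+\frac{2\varepsilon\gamma}{\pi^2}.$$
The substitution $t=\pi m(\xi-\xi_0)$ completes the proof. ∎

**Theorem 5.2.** *Let $m\to\infty$, $\ln N/\ln^2m\to\infty$ and $2^{16}\le A\le m$. Then*
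$$M(N,m,A)=(2+o(1))\,\frac{m\ln N}{\ln^2(A\sqrt m)}.$$
*In particular, (1.3) holds for fixed $A$.*

**Proof:** The lower bound follows from Theorem 3.2. For the upper bound, note that $\frac12\ln m\le\ell\le\frac32\ln m$ and $\kappa:=\ln N/\ell^2\to\infty$. Fix $0<\varepsilon<1/20$. Implied constants may now depend on $\varepsilon$, and all statements are meant for large $m$ and $\kappa$.

*The sampling set.* Let $\Omega_1:=\Omega(h,8,K)$, where $h$ is the largest power of two with $h\le m^\varepsilon$, and $K:=\lceil\varepsilon\kappa\rceil$. Then $D=2h>m^\varepsilon$, so $D^K\ge4G^2$ as required. Put
$$H:=\Big\lfloor\frac{(1-10\varepsilon)N}{2\kappa m}\Big\rfloor\to\infty .$$
Let $\Omega_2$ contain one uniformly random element of each *cell* $\{iH,\dots,(i+1)H-1\}$, $0\le i<\lfloor N/H\rfloor$, chosen independently. The set $\Omega:=\Omega_1\cup\Omega_2$ satisfies
$$|\Omega|\le\Big(\frac2{1-10\varepsilon}+2^{16}\varepsilon+o(1)\Big)\kappa m .$$
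Since $\varepsilon$ is arbitrary, it suffices to show that (2.1) holds with $B=A/2$ with positive probability.

*Reduction to one polynomial and one shift.* Suppose that (2.1) fails. After scaling, there are $\mathbf x,\mathbf x'\in X_m$ with $\|\mathbf x-\mathbf x'\|_2>A/2$ and $|\widehat x_k-\widehat x'_k|\le1$ on $\Omega$. We may assume $\|\mathbf x\|_2>A/4$.

By (2.2), the two periodizations have distance at most $1$, so their support intervals meet. If the support interval of $\mathbf x$ starts at $c$, we can therefore write
$$\widehat x_k=e(ck/N)\,P(k/N),\qquad\widehat x'_k=e(ck/N)\,e(\nu k/T)\,\widetilde P(k/N).$$
Here $P(\xi)=\sum_{r=0}^{m-1}p_re(r\xi)$, the degree of $\widetilde P$ is less than $2m$, and $\nu$ is an integer with $|\nu|\le T/2$. Lemma 2.2 gives $\|P-\widetilde P\|_\infty\le3$. Thus $\nu\neq0$, since otherwise $\|\mathbf x-\mathbf x'\|_2\le3$. Moreover, $|1-e(\nu k/T)|\,|P(k/N)|\le4$ on $\Omega$. Scaling $P$ down, we obtain
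$$\|P\|_2=A/4,\qquad|P(k/N)|\,\langle\nu k/T\rangle\le1\quad(k\in\Omega). \tag{5.1}$$

*Consequences of the samples in $\Omega_1$.* Let now $w_j:=\min_{a,u}|P(k(j,a,u)/N)|$, and let $n$ be the number of groups on which the $w_j$ have quadratic mean at least $128$. For such a group, (4.1), (5.1) and Lemma 4.1 give $\langle\nu u/T\rangle<1/(4D)$ for all $u\in U_g$. By Lemma 2.4 with $\varphi_t=0$ and Lemma 2.5 with $\psi_*=\psi=0$,
$$|\nu|/T<1/(4D^K)\qquad\text{and}\qquad q_g\mid\nu .$$
Hence $D^{Kn/2}\le|\nu|\le N$, which implies $n=\mathcal O(\ell)$.

On the other hand, (4.8) gives $A^2/16\le3(128^2+n\|P\|_\infty^2/\Gamma)$. Since $A\ge2^{16}$, it follows that $n\ge1$ and $\|P\|_\infty^2\ge A^2\Gamma/(96n)$. We have $\Gamma\ge m^{1-3\varepsilon}$, and also $\sum_r|p_r|\le A\sqrt m/4$. Therefore $\gamma:=\ln\|P\|_\infty$ satisfies
$$(1-4\varepsilon)\ell\le\gamma\le\ell-\ln4. \tag{5.2}$$
Further, $n\ge1$ gives $D^{K/2}\le|\nu|<T/D^K$. Here $D^{K/2}\ge m^{\varepsilon^2\kappa/2}$ exceeds $T/H=\mathcal O(\kappa)$, and $D^K\ge4G^2\ge\exp\ell$. So
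$$1/H\le|\nu|/T\le\exp(-\ell). \tag{5.3}$$

*Reduction to a finite family.* Let $\lambda:=(1+\ell/\varepsilon)/m$. By Lemma 5.1 and (5.2), one of the $m$ intervals $W=[i/m-\lambda,\,i/m+\lambda]$, $0\le i<m$, satisfies
$$\int_W\ln^+|P|\,d\xi\ge(1-9\varepsilon)\frac{\ell^2}{2m}.$$
The $r$-th Taylor coefficient of $t\mapsto P(i/m+\lambda t)$ has modulus at most $(2\pi m\lambda)^r\exp(\ell)/r!$, where $2\pi m\lambda=\mathcal O(\ell)$. We truncate the series at a degree $d=\mathcal O(\ell)$ such that the tail is at most $1/2$ for $|t|\le1$. Then we round the real and imaginary parts of the coefficients to multiples of $1/(2d+2)$. This yields an algebraic polynomial $Q$ of degree at most $d$ with $|P-Q|\le1$ on $W$.

The pair $(W,Q)$ belongs to a family of size $\exp(\mathcal O(\ell^2))$ that does not depend on $\Omega_2$. It satisfies
$$\max_W|Q|\le\exp\ell,\qquad\int_W\ln^+|Q|\,d\xi\ge(1-9\varepsilon)\frac{\ell^2}{2m}-\mathcal O\Big(\frac\ell m\Big). \tag{5.4}$$
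Regarding $W$ as an arc of $\mathbb R/\mathbb Z$, we also get from (5.1)
$$|Q(k/N)|\,\langle\nu k/T\rangle\le3/2\qquad(k\in\Omega_2,\ k/N\in W). \tag{5.5}$$

*The probability estimate.* Fix $\nu$ with (5.3) and a pair $(W,Q)$ with (5.4). Consider the cells whose intervals $[iH/N,(i+1)H/N]$ lie in $W$. There are $\mathcal O(\kappa\ell)$ of them, and they cover $W$ up to a set of length $3H/N$. Let $\mu_i$ be the minimum of $|Q|$ on the $i$-th interval.

If $\mu_i\ge1$, then (5.3) and (5.4) allow us to apply Lemma 2.3 to $H$ consecutive integers, with $\varphi=\nu/T$ and $\eta=3/(2\mu_i)$. In every case, the sample from the $i$-th cell satisfies (5.5) with probability at most $14\exp(-\ln^+\mu_i)$.

Since $|Q|^2$ is a real polynomial of degree at most $2d$, the function $\ln^+|Q|$ has $\mathcal O(\ell)$ monotone pieces on $W$. Its values lie in $[0,\ell]$, so its total variation is $\mathcal O(\ell^2)$. Comparing the lower Riemann sum with the integral, and using $(1-9\varepsilon)/(1-10\varepsilon)\ge1+\varepsilon$, we find
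$$\sum_i\ln^+\mu_i\ge\frac NH\int_W\ln^+|Q|\,d\xi-\mathcal O(\ell^2)\ge(1+\varepsilon)\ln N-\mathcal O(\kappa\ell+\ell^2).$$
Now $\kappa\ell+\ell^2=o(\ln N)$. By independence, (5.5) holds with probability at most $N^{-1-\varepsilon+o(1)}$. There are at most $N^{1+o(1)}$ triples $(\nu,W,Q)$. Hence (2.1) with $B=A/2$ fails with probability at most $N^{-\varepsilon+o(1)}$, and the theorem follows from Lemma 2.1. ∎
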